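# Quantum State Testing with Little Memory: Trading Qubits for Bits at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum analogues of uniformity and closeness testing for $d$-dimensional states. The tester makes one pass and has $m$ cells of memory, of which $q$ are qubits and the rest are bits. For distance $\varepsilon\le d^{-6}$ and $\log(1/\varepsilon)\lesssim m\le d^2$, we show that both tasks take $d^2/((qm)^{1/4}\varepsilon^2)$ copies when $q\ge d$, and $d^2/(\sqrt m\,\varepsilon^2)$ copies when $m\le d$, up to factors polylogarithmic in $1/\varepsilon$. The lower bound covers adaptive algorithms whose qubits stay coherent throughout the stream. For $q<d<m$, our bounds leave an additional gap of at most $d^{1/8}$.

## 1 Introduction

With $m$ bits of memory, uniformity of a distribution on $k\ge m$ elements can be tested from $\tilde O(k/(\sqrt m\,\varepsilon^2))$ samples. Canonne and Yang [CY24] obtain this bound by *domain compression*, which shrinks the domain until a histogram fits in memory. They obtain a second bound by *repetition*, which shrinks a batch of samples until it fits. They ask whether these tradeoffs are optimal, and what else domain compression can test.

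We take up these questions for quantum states, where the two techniques consume different resources. A batch of unmeasured copies must be held in qubits, whereas a histogram can be held in bits. Qubits are much the scarcer resource, so one would like to know how far bits can replace them. We show that, at high precision and with at least $d$ qubits, the optimal tester *composes* the two techniques, and only the product of the two budgets matters.

**Setting.** Copies of an unknown state $\rho$ on $\mathbb C^d$ arrive one at a time. Between arrivals, a *$(q,m)$-algorithm* keeps $q$ qubits and $m-q$ bits. On each arrival it applies an arbitrary quantum channel, which may depend on the time, to its memory and the new copy. Workspace used within a step is free. After $n$ copies it measures its memory, and accepts or rejects.

- In *mixedness testing*, it must accept if $\rho=I/d$ and reject if $\frac12\|\rho-I/d\|_1>\varepsilon$.
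- In *closeness testing*, copies of two unknown states $\rho,\sigma$ alternate. It must accept if $\rho=\sigma$ and reject if $\frac12\|\rho-\sigma\|_1>\varepsilon$.

Each guarantee must hold with probability at least $2/3$. Mixedness testing reduces to closeness testing, as does certification against any known state, since the algorithm can prepare copies of $\sigma$ itself.

**Regime of parameters.** We assume $d\ge2$ and $1\le q\le m\le d^2$, since $\tilde O(d^2)$ cells can hold an entire density matrix. We write $\ell=\log(1/\varepsilon)$.

We also take $\varepsilon$ polynomially small in $d$, and some such restriction is necessary. At constant $\varepsilon$ and $q=m=d$, running the tester of [BOW19] in batches takes $\tilde O(d)$ copies [WC26, Appendix A], whereas our formula would give $d^{3/2}$.

**Prior work.** Classical memory–sample tradeoffs for these tasks were studied in [DGKR19, CY24]. Without memory constraints, both quantum tasks take $\Theta(d/\varepsilon^2)$ copies [OW15, BOW19]. With no quantum memory, mixedness testing takes $\Theta(d^{3/2}/\varepsilon^2)$ copies [BCL20, CHLL22].

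The closest work is that of Wadhwa and Chen [WC26], who measure $s\le d^2$ copies at a time. They give a mixedness tester using $O(d^2/(\sqrt s\,\varepsilon^2))$ copies. They also prove a high-precision lower bound of $\Omega(d^{3/2}/(s^{1/4}\varepsilon^2))$ for *nonadaptive* measurements. Their model carries no qubits between batches and does not charge for classical memory.

Bounded quantum memory has been studied for other tasks [CCHL21, CGY24, AS26], recently including memory that is never reset [TS26, QMF26]. We know of no earlier tradeoff for state testing that charges separately for qubits and bits.

| Mixedness testing, high precision | Upper bound | Lower bound |
|---|---|---|
| Nonadaptive batches of $s$ copies, bits free [WC26] | $d^2/(\sqrt s\,\varepsilon^2)$ | $d^{3/2}/(s^{1/4}\varepsilon^2)$ |
| $(q,m)$-algorithms, $q\ge d$ (this work) | $d^2/((qm)^{1/4}\varepsilon^2)$ | matching |
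| $(q,m)$-algorithms, $m\le d$ (this work) | $d^2/(\sqrt m\,\varepsilon^2)$ | matching |

*Table 1: Copy complexity, up to logarithmic factors. Our rows assume $\varepsilon\le d^{-6}$ and $C\ell\le m\le d^2$.*

### 1.1 Our results

Define
$$\mu_-=\max\big(\sqrt{qm},\ \min(m,d)\big),\qquad \mu_+=\min\big(m,\ \sqrt{(q+d)m},\ d\sqrt q\big).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $\varepsilon\le d^{-3/2}$ and $C\ell\le m\le d^2$, some $(q,m)$-algorithm performs closeness testing with*
$$n=O\!\left(\frac{d^2\sqrt\ell}{\varepsilon^2\sqrt{\mu_-}}\right).$$

Our main contribution is the lower bound.

**Theorem 2.** *For $\varepsilon\le d^{-6}$ and $1\le q\le m\le d^2$, every $(q,m)$-algorithm for mixedness testing, even with a free random seed, has*
$$n=\Omega\!\left(\frac{d^2}{\varepsilon^2\,\ell\sqrt{\mu_+}}\right).$$

**Corollary 3.** *Let $\varepsilon\le d^{-6}$ and $C\ell\le m\le d^2$. Up to a factor $O(\ell^{3/2})$, the copy complexity of both tasks is*
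$$\frac{d^2}{(qm)^{1/4}\varepsilon^2}\quad\text{if }q\ge d,\qquad\qquad \frac{d^2}{\sqrt m\,\varepsilon^2}\quad\text{if }m\le d.$$

In the first regime, dividing the number of qubits by some factor is offset by multiplying the total memory by the same factor. Up to logarithms, no smaller increase suffices. In the second regime, qubits are no more useful than bits.

We do not settle the remaining range $q<d<m$. There $\mu_+^2\le d\sqrt{2dqm}$ and $\mu_-^2\ge d\sqrt{qm}$, so the two theorems are within $O(d^{1/8}\ell^{3/2})$ of each other.

### 1.2 Outline of techniques

The algorithm compresses each copy to dimension about $\sqrt m$, so that a compressed density matrix fits in the bits. It estimates this matrix from batches of about $q$ copies, and then measures the estimate, as an observable, on fresh copies.

For the lower bound, we show that the memory holds only $\tilde O(t\mu_+)+\mathrm{poly}(d)$ Fisher information after $t$ copies. There are three steps.

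- **What the qubits can measure.** The Fisher matrix of the classical record has Frobenius norm $\tilde O(t\sqrt{q+d})$. To prove this we prepare two replicas of the posterior state. The past of one shares only $O(q)$ information with the future of the other, even after a partial transpose.
- **What the qubits can hide.** Qubits could hold a key that makes an old, apparently useless record informative later. We neutralize this by revealing a random part of the stream, in the analysis only.
- **What the memory can retain.** What is left is a martingale. If its total covariance has Frobenius norm at most $\Phi$, then $m$ cells retain about $\Phi\sqrt m$ of its variance at most. This gives the geometric mean.

**Notation and tools.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms. The symbol $\lesssim$ hides absolute constants, and entropies are in nats.

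Let $\sigma\succeq0$, and let $X$ be Hermitian and supported on the support of $\sigma$. The *symmetric logarithmic derivative* (SLD) of $X$ is the operator $O$ on that support with $\frac12(\sigma O+O\sigma)=X$. Setting $\|X\|_\sigma^2=\operatorname{tr}\sigma O^2=\operatorname{tr}OX$ defines a Euclidean norm, and
$$\|X\|_\sigma=\max\{\operatorname{tr}AX:\ A\text{ Hermitian},\ \operatorname{tr}\sigma A^2\le1\}.\tag{1}$$
By the Kadison–Schwarz inequality, this norm cannot increase when a channel is applied to both $X$ and $\sigma$.

Both of our bounds use the following estimator.

**Theorem 4** ([PSTW25, Theorem 1.9]; see also [PSW25]). *There is a measurement on $s$ copies of a $b$-dimensional state $\rho$ whose Hermitian output satisfies $\mathbb E\hat\rho=\rho$, $\|\hat\rho\|_1\le1+2b^2/s$, and, for all Hermitian $A$,*
$$\operatorname{Var}[\operatorname{tr}A\hat\rho]\le\frac2s\operatorname{tr}\rho A^2+\frac2{s^{3/2}}\operatorname{tr}A^2.$$

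The variance bound is their second-moment formula, combined with the bound $2\sqrt s$ on the expected height of the Young diagram. The norm bound holds because $\hat\rho$ is a partial trace of $\frac{b'+s}{s}|v\rangle\langle v|-\frac1sI_{b'}$ for some $b'\le b^2$.

## 2 Testing via Compression and Repetition

By padding with zeros, assume that $d$ is a power of two. For a power of two $2\le b\le d$, let $\Phi_U$ be the channel that applies the unitary $U$ and keeps the first $\log_2 b$ qubits. The next lemma, proved in Appendix A, plays the role of the domain compression lemma of [ACHST20]. Random partial traces are used for distributed testing in [DSW26].

**Lemma 5.** *There are absolute constants $c_1,c_2>0$ and a list of $\mathrm{poly}(d)$ unitaries with the following property. For every traceless Hermitian $\Delta$ and a uniform $U$ from the list, each of these events has probability at least $c_2$:*
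$$\text{(i)}\ \ \|\Phi_U(\Delta)\|_1\ge c_1\frac bd\|\Delta\|_1,\qquad \text{(ii)}\ \ \|\operatorname{diag}(U\Delta U^\dagger)\|_1\ge\frac{c_1}{\sqrt d}\|\Delta\|_1.$$

It suffices to build a tester that has arbitrarily small constant error when $\rho=\sigma$, and also when the states are far and the relevant event holds. A constant number of repetitions with fresh $U$ then separates the two cases.

**The term $\min(m,d)$.** Apply $U$ and measure in the standard basis. Under (ii), far states give distributions on $[d]$ at distance $\varepsilon'\gtrsim\varepsilon/\sqrt d$. With $m'\le d\log n$ bits, the closeness tester of [CY24] uses
$$O\!\left(\frac{d\sqrt{\log n}}{\varepsilon'^2\sqrt{m'}}+\frac{d^{2/3}}{\varepsilon'^{4/3}}\right)$$
samples. Taking $m'=\min(m/2,d\log n)$ gives the claimed bound.

**The term $\sqrt{qm}$.** Let $b$ be the largest power of two with $b^2\le cm/\ell$, for a small constant $c$. Put
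$$s=\min\Big(b^2,\ 1+\Big\lfloor\frac q{2\log_2 d}\Big\rfloor\Big),\qquad \chi_*=\frac{4c_1^2b^2\varepsilon^2}{5d^2},\qquad N=\frac{Kb^{3/2}}{s^{1/4}\chi_*},$$
where $K$ is a large constant and $N$ is rounded up to a multiple of $s$.

> **Algorithm 1: Closeness testing with qubits and bits**
> 1. Draw $U$ and store its index. Pass every copy through $\Phi_U$, obtaining $\rho'$ or $\sigma'$.
> 2. Estimate $\rho'+\sigma'$ to Frobenius error $1/b$. Add $2I/b$ and call the result $W$.
> 3. Apply Theorem 4 to $N/s$ batches of $s$ copies of each state. Let $\hat\Delta$ be the difference of the two averages.
> 4. Solve $\frac12(WO+OW)=\hat\Delta$. Measure $O$ on $N$ fresh copies of each state, and let $Z$ be the difference of the two averages.
> 5. Reject if and only if $Z>\chi_*/2$.

By Theorem 4 with single copies, Step 2 succeeds with any desired constant probability using $O(b^4)$ copies. Condition on its success. Then $W\succeq\rho'+\sigma'+I/b$ and $\operatorname{tr}W\le5$.

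Let $\Delta'=\rho'-\sigma'$ and $\chi=\|\Delta'\|_W^2$. Testing (1) against the sign of $\Delta'$ gives $\chi\ge\|\Delta'\|_1^2/5$. Hence $\chi=0$ for equal states, and $\chi\ge\chi_*$ for far states under (i).

Since $s\le b^2$, Theorem 4 gives
$$\operatorname{Var}[\operatorname{tr}A\hat\Delta]\le v\operatorname{tr}WA^2,\qquad v=\frac{6b}{N\sqrt s}.$$
So $\hat\Delta$ has variance at most $v$ in each of the $b^2$ orthonormal directions for $\|\cdot\|_W$. Given $\hat\Delta$, the statistic $Z$ has mean $\langle\hat\Delta,\Delta'\rangle_W$ and variance at most $\|\hat\Delta\|_W^2/N$. Therefore $\mathbb EZ=\chi$ and
$$\operatorname{Var}Z\le v\chi+\frac{\chi+b^2v}N\le\frac{12}K\chi_*\chi+\frac6{K^2}\chi_*^2 .$$
Correctness follows from Chebyshev's inequality.

The algorithm holds at most $s-1$ compressed copies between arrivals, which takes at most $q/2$ qubits. The remaining cells store $O(b^2)$ numbers with $O(\ell)$ bits each. All these numbers are polynomially bounded and $W\succeq I/b$, so rounding changes $O$ by at most $\varepsilon^{C'}$ in norm, for any desired constant $C'$. This has negligible effect on the conditional mean and variance of $Z$.

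Finally, $b^2s\gtrsim qm/\ell^2$, so
$$N\asymp \frac{d^2}{(b^2s)^{1/4}\varepsilon^2}\lesssim\frac{d^2\sqrt\ell}{(qm)^{1/4}\varepsilon^2}.$$
The cost of Step 2 is absorbed, since $N\gtrsim d/\varepsilon^2\ge d^4$. This proves Theorem 1.

## 3 Lower Bound via Fisher Information

Let $k=d^2-1$, and fix traceless Hermitian matrices $P_1,\dots,P_k$ with $\operatorname{tr}P_aP_{a'}=d\,\mathbf 1\{a=a'\}$. Write $\partial_a$ for the derivative with respect to $\rho$ in direction $P_a/d$, and $\nabla^2=\sum_a\partial_a^2$.

Call $\rho$ *balanced* if $\frac1{2d}I\preceq\rho\preceq\frac3{2d}I$. Let $\omega_t=\omega_t(\rho)$ be the state of the entire memory after $t$ copies, and let $F_t=\sum_a\|\partial_a\omega_t\|_{\omega_t}^2$.

**Proposition 6.** *For every $(q,m)$-algorithm, balanced $\rho$ and $t\ge1$,*
$$F_t\lesssim t\mu_+\log^2(td)+d^{14}.$$

### 3.1 From Fisher information to testing

We first deduce Theorem 2. The next step of the algorithm maps $\omega_t\otimes\rho$ to $\omega_{t+1}$, and it maps
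$$\nabla^2\omega_t\otimes\rho+2\sum_a\partial_a\omega_t\otimes P_a/d$$
to $\nabla^2\omega_{t+1}$. The SLD of the first summand has the form $O\otimes I$, so the two summands are orthogonal. Since $\rho\succeq I/(2d)$, the squared norm of the second is at most twice its squared norm at $\omega_t\otimes I/d$, which equals $4F_t$. Thus
$$\|\nabla^2\omega_{t+1}\|^2_{\omega_{t+1}}\le\|\nabla^2\omega_t\|^2_{\omega_t}+8F_t .$$
By (1), the acceptance probability $f$ satisfies, at every balanced state,
$$|\nabla^2f|^2\lesssim n^2\mu_+\log^2(nd)+nd^{14}.\tag2$$
This bound survives averaging over a random seed.

Draw $\theta$ uniformly from the sphere of radius $r=10\varepsilon$ in $\mathbb R^k$. Put $H=\sum_a\theta_aP_a$ and $\rho_\theta=(I+H)/d$. Every point of the enclosed ball gives a balanced state, because $\|H\|\le r\sqrt d\le1/2$.

We have $\frac1d\operatorname{tr}H^2=r^2$. The identity $\sum_aP_aXP_a=d\operatorname{tr}(X)I-X$ gives
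$$\mathbb E\tfrac1d\operatorname{tr}H^4=\frac{2k^2-k}{k(k+2)}r^4\le2r^4 .$$
By Markov's and Hölder's inequalities, $\frac1{2d}\|H\|_1\ge r/(2\sqrt{20})>\varepsilon$ with probability at least $0.9$. A correct tester therefore has
$$\frac15\le f(I/d)-\mathbb Ef(\rho_\theta)\le\frac{r^2}{2k}\sup|\nabla^2f|,$$
where the last step is the mean value inequality on the ball.

Hence the right side of (2) is $\Omega(d^4/\varepsilon^4)$. If its second term dominates, then $n\gtrsim d^{-10}\varepsilon^{-4}\ge d^2/\varepsilon^2$. Otherwise $n\log(nd)\gtrsim d^2/(\varepsilon^2\sqrt{\mu_+})$. Either conclusion gives Theorem 2.

It remains to prove Proposition 6. Fix a balanced $\rho$, and take all transposes in its eigenbasis. With $C_a=\rho^{-1/2}P_a\rho^{-1/2}/d$ and $R=\rho^{\otimes t}$, we have
$$\partial_aR=R^{1/2}\Big(\sum_{i\le t}C_a^{(i)}\Big)R^{1/2},\qquad \operatorname{tr}\rho C_a=0,\qquad\Big\|\sum_aw_aC_a\Big\|_F\le2\sqrt d\,\|w\|.\tag3$$

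### 3.2 What the qubits can measure

A *$q$-qubit measurement* is a streaming algorithm with $q$ qubits and unlimited classical memory that outputs its entire classical record $Y$. Its Fisher matrix $\mathbf F$ is the covariance of the score $(\partial_a\ln\Pr[Y])_{a\le k}$.

**Lemma 7.** *Every $q$-qubit measurement of $t$ copies satisfies*
$$\operatorname{tr}\mathbf F\lesssim td\sqrt q\,\log(td),\qquad\|\mathbf F\|_F\lesssim t\sqrt{q+d}\,\log^2(td).$$

We need three facts about positive operators $\omega,\sigma$ of equal trace. Write $D$ for relative entropy and $h=h(\omega,\sigma)=\|\sqrt\omega-\sqrt\sigma\|_F$.

**(a)** We have $h^2\le D(\omega\|\sigma)$. If $\omega\preceq K\sigma$ and $J\ge4$, then also
$$D(\omega\|\sigma)\lesssim\big(h^2+(K/J)\operatorname{tr}\omega\big)\log J .$$
To see this, expand in the two eigenbases, as in [FO24]. To each ratio $z$ of eigenvalues apply
$$(\sqrt z-1)^2\le z\ln z-z+1\lesssim\big((\sqrt z-1)^2+z^2/J\big)\log J,$$
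and use $\operatorname{tr}\omega^2\sigma^{-1}\le K\operatorname{tr}\omega$.

**(b)** For Hermitian $O$, the quantity $\operatorname{tr}O(\omega-\sigma)$ is at most each of
$$h^2\|O\|+2h\sqrt{\operatorname{tr}\sigma O^2}\qquad\text{and}\qquad h\big(\sqrt{\operatorname{tr}\omega O^2}+\sqrt{\operatorname{tr}\sigma O^2}\big).$$
With $\delta=\sqrt\omega-\sqrt\sigma$, this is Cauchy–Schwarz applied to $\omega-\sigma=\delta^2+\delta\sqrt\sigma+\sqrt\sigma\delta=\sqrt\omega\,\delta+\delta\sqrt\sigma$.

**(c)** If $\omega$ acts on registers $1,\dots,s,0$, then strong subadditivity and convexity give
$$D\Big(\frac1s\sum_i\omega_{i0}\,\Big\|\,\rho\otimes\omega_0\Big)\le\frac1sD(\omega\|\rho^{\otimes s}\otimes\omega_0).$$

*Proof of Lemma 7.* By adding ignored copies, assume that $t$ is a power of two. Let $\lambda=\log(4td)$. If $E_y$ is the POVM element of the record $y$, define its posterior state
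$$\psi_y=R^{1/2}E_yR^{1/2}/\Pr[y].$$
Then $\mathbb E\psi_Y=R$. Denote marginals by superscripts, and let $G=\sum_i(\psi_Y^i-\rho)$. By (3) the score is $(\operatorname{tr}C_aG)_a$, so
$$\operatorname{tr}\mathbf F\le4d\,\mathbb E\|G\|_F^2\le4d\,\|\mathbb E\,G\otimes G\|_1,\qquad\|\mathbf F\|_F\le4d\,\|\mathbb E\,G\otimes G\|_F.\tag4$$

Expand $G\otimes G$ over pairs of copies. Since $\mathbb E\,\psi_Y^i\otimes\psi_Y^i$ is a state dominated by $\rho\otimes I$, each diagonal term has trace norm $O(1)$ and Frobenius norm $O(d^{-1/2})$.

Group the other pairs by the smallest dyadic interval containing them. An interval with halves $A<B$, each of length $s$, contributes $s^2(T-\pi)$ and its mirror image, where
$$\pi=\rho\otimes\rho,\qquad T=\frac1{s^2}\sum_{i\in A,\,j\in B}\mathbb E\,\psi_Y^i\otimes\psi_Y^j .$$
There are $t/(2s)$ such intervals for each $s$. By (4), it suffices to show that
$$\|T-\pi\|_1\lesssim\frac{\sqrt q}s,\qquad d\,\|T-\pi\|_F\lesssim\frac{\lambda\sqrt{q+d}}s.\tag5$$

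*Step 1: the two halves share little information.* Purify each copy with a reference register. Given $Y$, the references are in state $\psi_Y^{\mathsf T}$. Let $Y'$ be the record at the end of $A$. Given $Y'$, the rest of the record depends on the references of $A$ only through $q$ qubits, so $I(A:Y\mid Y')\le2q$.

From $Y$, prepare a new system $B'$ in state $\psi_Y^B$, or alternatively in its transpose. The system $B'$ is independent of $Y'$, because the copies in $B$ arrive later. So $I(A:B')\le I(A:B'\mid Y')\le2q$ in both cases.

Define
$$\tau=\frac1s\sum_{j\in B}\mathbb E\,\psi_Y^A\otimes\psi_Y^j,\qquad\Pi=\rho^{\otimes s}\otimes\rho.$$
A full transpose preserves relative entropy. Fact (c) therefore gives the first of the bounds
$$D(\tau\|\Pi)\le2q/s,\qquad\tau\preceq\rho^{\otimes s}\otimes I\preceq2d\,\Pi,\tag6$$
and the second follows from $\psi_Y^j\preceq I$. Both also hold for $\tau^\Gamma$, where $\Gamma$ transposes the last register. Applying (c) again,
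$$\iota:=D(T\|\pi)\le\min(2q/s^2,\ \lambda/s).$$
Pinsker's inequality now gives the first half of (5).

*Step 2: a weighted inequality.* We claim that if $\pm O\preceq I\otimes S$, then
$$\operatorname{tr}O(T-\pi)\lesssim\frac1s\sqrt{\lambda q\operatorname{tr}\pi O^2}+\frac\lambda s\operatorname{tr}\rho S.\tag7$$
The proof uses only (6), so the claim holds for $T^\Gamma$ too.

For $\alpha>0$, let $M=(\alpha I+S)^{1/2}$ act on the last register. The Araki–Yamagami inequality $\||X|-|X'|\|_F^2\le2\|X-X'\|_F^2$ [AY81] gives
$$h(M\tau M,M\Pi M)^2\le2\|(\sqrt\tau-\sqrt\Pi)M\|_F^2\le\frac{4\alpha q}s+8\operatorname{tr}\rho S .$$
The operators $M\tau M$ and $M\Pi M$ have the same last marginal, and both have trace $\alpha+\operatorname{tr}\rho S$. Apply (a) with $K=2d$ and $J=4ds$, and then (c), to get
$$\eta:=D(MTM\|M\pi M)\lesssim\frac\lambda s\Big(\frac{\alpha q}s+\operatorname{tr}\rho S\Big).$$
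The observable $M^{-1}OM^{-1}$ has norm at most one. Its second moment under $M\pi M$ is $\operatorname{tr}\pi OM^{-2}O\le\alpha^{-1}\operatorname{tr}\pi O^2$. By (b),
$$\operatorname{tr}O(T-\pi)\le2\eta+\alpha^{-1}\operatorname{tr}\pi O^2 .$$
Optimizing over $\alpha$ proves (7).

*Step 3: small and large eigenvalues.* Let $X=T-\pi$, so that $X\succeq-\frac9{4d^2}I$. Let $X_0$ be $X$ with its eigenvalues capped at $3/d^2$, and let $X_1=X-X_0\succeq0$. By (b),
$$\|X_0\|_F^2+\frac3{d^2}\operatorname{tr}X_1=\operatorname{tr}X_0X\le\frac{3\iota}{d^2}+\frac{3\sqrt\iota}d\|X_0\|_F .$$
Hence $d^2\|X_0\|_F^2\lesssim\iota$ and $\operatorname{tr}X_1\lesssim\iota$.

The maps $Z\mapsto\operatorname{tr}(Z)I\pm Z^{\mathsf T}$ are completely positive. It follows that $\pm X_1^\Gamma\preceq I\otimes S$ for $S=(\operatorname{tr}_1X_1)^{\mathsf T}$, and this $S$ has $\operatorname{tr}\rho S\lesssim\iota/d$. Applying (7) to $T^\Gamma$,
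$$\|X_1\|_F^2\le\operatorname{tr}X_1X=\operatorname{tr}X_1^\Gamma(T^\Gamma-\pi)\lesssim\frac{\sqrt{\lambda q}}{sd}\|X_1\|_F+\frac{\lambda\iota}{sd}.$$
Thus $d^2\|X_1\|_F^2\lesssim(\lambda q+\lambda^2d)/s^2$, which completes the proof of (5). ∎

### 3.3 What the qubits can hide

We first give the input a classical description, in the spirit of reverse estimation [Mat05]. A *block* consists of $d^2$ consecutive copies.

**Lemma 8.** *There are a finitely supported random label $x\in\mathbb R^k$ and block states $\phi_x$ such that*
$$\mathbb E\phi_x=\rho^{\otimes d^2},\quad 5d\,\mathbb E[x_a\phi_x]=\partial_a\rho^{\otimes d^2},\quad\mathbb Ex=0,\quad\mathbb Exx^{\mathsf T}\preceq I,\quad\|x\|^2\le2d^3.$$

*Proof.* Take the measurement $\{M_z\}$ of Theorem 4 with $b=d$ and $s=d^2$, averaged over permutations of the copies. By Carathéodory's theorem, finitely many outcomes suffice to preserve its operator moments of order at most two.

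Tensor powers of states span the permutation-invariant operators, so unbiasedness implies
$$\sum_zs\operatorname{tr}(C_a\hat\rho_z)M_z=\sum_iC_a^{(i)}.$$
With $R=\rho^{\otimes s}$, draw $z$ with probability $\operatorname{tr}RM_z$. Set $\phi\propto R^{1/2}M_zR^{1/2}$ and $x_a=s\operatorname{tr}(C_a\hat\rho_z)/(5d)$, merging outcomes that have the same label. The first three claims follow from (3).

For a unit vector $w$, Theorem 4 and (3) bound the variance of $5d\langle w,x\rangle$ by $20d^2$, and its absolute value by $6d^{5/2}$. This gives the last two claims. ∎

An *epoch* consists of $L=\lceil C_0d^3\log d\rceil$ blocks, for a large constant $C_0$. Split the first $t$ copies into a prefix of fewer than $Ld^2$ copies, followed by $N$ epochs. Generate the blocks of these epochs from independent labels $x_i$.

Next we *pin* a random set of blocks, an idea from correlation rounding and de Finetti theorems [RT12, BH13]. Draw $\gamma$ uniformly from $[0,1]$, and put each block in a set $\mathcal P$ independently with probability $\gamma$. The algorithm is not told any of this.

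Let $\mathcal F_j$ be generated by $\gamma$, the set $\mathcal P$, all pinned labels, and the successive contents of the classical memory up to the end of epoch $j$. For a set $A$ of blocks, put
$$X_A=\sum_{i\in A\setminus\mathcal P}x_i .$$

For a vector $u=(u_1,\dots,u_k)$ of observables, write $\langle x,u\rangle=\sum_ax_au_a$ and $|u|^2=\sum_au_a^2$. The expectation of a random observable is taken in the memory state conditioned on all classical variables, and then averaged over those variables.

**Lemma 9.** *Let $A$ be the set of blocks in a run of consecutive epochs ending with epoch $j$. For every $\mathcal F_j$-measurable vector $u$ of observables on the qubits at that time,*
$$\mathbb E\big\langle X_A-\mathbb E[X_A|\mathcal F_j],\,u\big\rangle\lesssim\sqrt{q|A|\ \mathbb E|u|^2}.\tag8$$
*Moreover, for every $j'\ge j$,*
$$\mathbb E\big\|\mathbb E[X_A|\mathcal F_{j'}]-\mathbb E[X_A|\mathcal F_j]\big\|^2\lesssim q|A|.\tag9$$

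*Proof.* Let $Q$ denote the qubits and $Y$ the classical record at the end of epoch $j$. Let $\sigma$ be the state of $Q$ given $\mathcal F_j$, and $\sigma_i$ its state given $\mathcal F_j$ and $x_i$.

For fixed $\gamma$, the quantity $g(\gamma)=\mathbb E_{\mathcal P}\,I(x_{\mathcal P}:Q\mid Y)$ lies in $[0,q]$. Its derivative is $\sum_i\mathbb E_{\mathcal P}\,I(x_i:Q\mid Y,x_{\mathcal P\setminus\{i\}})$. Integrating over $\gamma$ gives
$$\mathbb E\sum_{i\notin\mathcal P}D(\sigma_i\|\sigma)\le q.\tag{10}$$

Write $\tilde X=X_A-\mathbb E[X_A|\mathcal F_j]$. Let $\varsigma$ be the state of $Q$ given $\mathcal F_j$ and all labels. Let $v_a$ be the SLD of $\dot\sigma_a=\mathbb E[\tilde X_a\varsigma\mid\mathcal F_j]$ at $\sigma$, and put $V=\mathbb E|v|^2$. By (1) and Cauchy–Schwarz, (8) follows once we show $V\lesssim q|A|$.

We have $\operatorname{tr}\sigma v_a=0$ and $\pm\dot\sigma_a\preceq2|A|\sqrt{2d^3}\,\sigma$. Evaluating the SLD equation on an eigenvector of $v_a$ shows that $\|v_a\|\le2|A|\sqrt{2d^3}$. Put $Z=\sum_{i\in A}\langle x_i,v\rangle^2$. By (a), (b), (10) and Cauchy–Schwarz,
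$$V=\mathbb E\sum_{i\in A\setminus\mathcal P}\operatorname{tr}\big[\langle x_i,v\rangle(\sigma_i-\sigma)\big]\le\sqrt q\,\Big(\sqrt{\mathbb E\operatorname{tr}\varsigma Z}+\sqrt{\mathbb E\operatorname{tr}\sigma Z}\Big).$$

Now $Z\preceq\|\sum_{i\in A}x_ix_i^{\mathsf T}\|\,|v|^2$. By the matrix Chernoff bound [Tro12], this norm exceeds $6|A|$ with probability at most $k2^{-3|A|/d^3}$. Since $|A|\ge L$ and $\|Z\|\le\mathrm{poly}(d,|A|)$, that event contributes at most $1$ to each expectation. So $V\le2\sqrt{q(6|A|V+1)}$, which gives $V\lesssim q|A|$.

For (9), let $\zeta$ be the difference inside the norm. Given $\mathcal F_j$, the later record is the outcome of a POVM $\{E_z\}$ on $Q$. Take $u_a=\sum_z\zeta_a(z)E_z$. Then $\mathbb E|u|^2\le\mathbb E\|\zeta\|^2$ and $\mathbb E\langle\tilde X,u\rangle=\mathbb E\|\zeta\|^2$, so (8) gives (9). ∎

### 3.4 What the memory can retain

**Lemma 10.** *Let $\xi_1,\dots,\xi_N\in\mathbb R^k$ be martingale differences with $\|\xi_j\|^2\le\beta$, whose conditional covariances satisfy $\|\Sigma_j\|_F\le\varphi$. Let $u$ be a fixed vector of observables on $\mathbb C^{2^m}$, where $1\le m\le d^2$. Evaluate it in a random state, arbitrarily correlated with the $\xi_j$, such that $\mathbb E|u|^2\le1$. Then*
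$$\Big(\mathbb E\Big\langle\sum_j\xi_j,u\Big\rangle\Big)^2\lesssim N\varphi\sqrt m+d^2\beta .$$

*Proof.* We split each increment according to how much variance has already accumulated in each direction. Set
$$\Lambda=\frac{N\varphi}{\sqrt m}+2\beta,\qquad G_j=\xi_j\xi_j^{\mathsf T}+\Sigma_j,\qquad V_j=\sum_{i\le j}G_i,\qquad K_j=\Lambda(\Lambda I+V_{j-1})^{-1}.$$
Each $K_j$ is predictable. Since $G_j\preceq\Lambda I$, we have $K_j-K_{j+1}\succeq K_jG_jK_j/(2\Lambda)$. Summing over $j$,
$$\sum_jK_jG_jK_j\preceq2\Lambda I.\tag{11}$$

First consider the parts $K_j\xi_j$. For $\alpha>0$, let $D_j=\alpha\langle K_j\xi_j,u\rangle$. The scalar inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives
$$\ln\mathbb E_{j-1}e^{D_j-D_j^2/2}\preceq\tfrac12\mathbb E_{j-1}D_j^2 .$$
By Lieb's concavity theorem, as in [Tro12, HRMS20], the process
$$\operatorname{tr}\exp\sum_{i\le j}\big(D_i-\tfrac12D_i^2-\tfrac12\mathbb E_{i-1}D_i^2\big)$$
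is a supermartingale starting at $2^m$. With (11) and Jensen's inequality, this gives
$$\mathbb E\,\lambda_{\max}\Big(\sum_jD_j-\alpha^2\Lambda|u|^2\Big)\le m .$$
Evaluate in the random state and optimize over $\alpha$. Doing so for both $u$ and $-u$ yields $|\mathbb E\langle\sum_jK_j\xi_j,u\rangle|\le2\sqrt{m\Lambda}$.

For the remaining parts, note that $\operatorname{tr}\Sigma_j\le d\varphi$. Orthogonality of the increments $\xi_j\xi_j^{\mathsf T}-\Sigma_j$ gives
$$\mathbb E\|V_j\|_F\le2N\varphi+\sqrt{N\beta d\varphi}\le3N\varphi+d\beta .$$
Since $(I-K_j)^2\preceq V_{j-1}/\Lambda$,
$$\mathbb E\Big\|\sum_j(I-K_j)\xi_j\Big\|^2\le\frac1\Lambda\sum_j\mathbb E\operatorname{tr}V_{j-1}\Sigma_j\le\sqrt m\,(3N\varphi+d\beta).$$
Cauchy–Schwarz bounds the contribution of these parts, and the lemma follows. ∎

### 3.5 Putting it together

By (1), we must bound $\sum_a\operatorname{tr}u_a\partial_a\omega_t$ for observables on the memory with $\mathbb E|u|^2\le1$. We may take them block diagonal in the classical register.

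By monotonicity, differentiating the prefix contributes at most $\sqrt{2kLd^2}\lesssim d^4$. This finishes the proof if $N=0$. Otherwise, let $X$ be the sum of all unpinned labels. Each block is unpinned with probability $1/2$, independently of the run. So by Lemma 8, differentiating the epochs contributes $10d\,\mathbb E\langle X,u\rangle$.

Let $A_j$ be the set of blocks in epoch $j$, and let $\xi_j=\mathbb E[X_{A_j}|\mathcal F_j]$. These are martingale differences. Build a balanced binary tree on the epochs. For an internal node $\nu$ whose left child $A$ ends at epoch $j$ and whose right child ends at epoch $j'$, put
$$\zeta_\nu=\mathbb E[X_A|\mathcal F_{j'}]-\mathbb E[X_A|\mathcal F_j].$$
Induction on the tree gives
$$X=\big(X-\mathbb E[X|\mathcal F_N]\big)+\sum_\nu\zeta_\nu+\sum_j\xi_j.\tag{12}$$

The $\zeta_\nu$ at any one depth are orthogonal, since they are martingale increments over disjoint time intervals. By Lemma 9, the first two terms of (12) therefore contribute $O(\sqrt{qNL}\log(2N))$ to $\mathbb E\langle X,u\rangle$.

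Given $\mathcal F_{j-1}$, epoch $j$ is a $q$-qubit measurement of its at most $Ld^2$ unpinned copies. Indeed, the pinned blocks are in known states and can be absorbed into the steps. By Lemma 8, the score of this measurement is $5d\,\xi_j$. Lemma 7 then gives
$$\|\Sigma_j\|_F\lesssim L\sqrt{q+d}\,\log^2d,\qquad\operatorname{tr}\Sigma_j\lesssim Ld\sqrt q\,\log d .$$
Also $\|\xi_j\|^2\le\beta:=2L^2d^3$.

We bound the last term of (12) in two ways: by Lemma 10, and by Cauchy–Schwarz with the trace bound. Since $NLd^2\le t$, $d^4\beta\lesssim d^{14}$ and $q\le\min(\sqrt{qm},d\sqrt q)$, we obtain
$$F_t\lesssim t\min\big(\sqrt{(q+d)m},\,d\sqrt q\big)\log^2(td)+d^{14}.$$

Finally, regard all $m$ cells as qubits, so that the classical record is empty. Then $\mathbb E[X|\mathcal F_N]=0$, and (8) alone gives $F_t\lesssim tm+d^8$. This proves Proposition 6, and with it Theorem 2.

## 4 Discussion and future work

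The first open question is the range $q<d<m$. Lemma 7 bounds the sum of the $m$ largest eigenvalues of $\mathbf F$ by $\tilde O(t\sqrt{(q+d)m})$. Can this be improved to $\tilde O(t(d+\sqrt{qm}))$, the value suggested by our algorithms?

The second is precision. We did not optimize the exponent in $\varepsilon\le d^{-6}$, but our argument needs many long epochs, and the formula itself fails at constant $\varepsilon$. The tradeoff between qubits and bits at moderate precision remains open.

Finally, our model counts only memory kept between arrivals, and the unitaries of Lemma 5 are not explicit. It would be useful to attain the same tradeoff with efficient circuits and little workspace.

## A About the compression lemma

First let $U$ be Haar random. We use two standard facts.

- A function of $U$ that is $\kappa$-Lipschitz in Frobenius norm is subgaussian about its mean, with variance proxy $O(\kappa^2/d)$ [MM13].
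- For traceless Hermitian $A$ and $X$, we have $\mathbb E(\operatorname{tr}AUXU^\dagger)^2=\|A\|_F^2\|X\|_F^2/(d^2-1)$.

Let $Z$ be traceless with eigenvalues $\pm1$. The second fact gives $\mathbb E\operatorname{tr}\Phi_U(Z)^2\gtrsim b$. For each unit vector $v$, the function $\langle v|\Phi_U(Z)|v\rangle$ is centered and $2\sqrt{d/b}$-Lipschitz. A net of size $e^{O(b)}$ then gives $\mathbb E\|\Phi_U(Z)\|^4\lesssim1$, so $\mathbb E\operatorname{tr}\Phi_U(Z)^4\lesssim b$. By Hölder's inequality, $\mathbb E\|\Phi_U(Z)\|_1\gtrsim b$.

For a general traceless $\Delta$, the sum $a$ of its $d/2$ largest eigenvalues is at least $\|\Delta\|_1/4$. Averaging over permutations within each half of the spectrum turns $\Delta$ into $(2a/d)Z$, for some $Z$ as above. By convexity and Haar invariance, $\Xi=\|\Phi_U(\Delta)\|_1$ satisfies $\mathbb E\Xi\gtrsim(b/d)\|\Delta\|_1$.

The function $\Xi$ is $2\|\Delta\|_F$-Lipschitz, so $\operatorname{Var}\Xi\lesssim\|\Delta\|_F^2/d$. Also $\Xi\ge|\operatorname{tr}AU\Delta U^\dagger|$, where $A$ is a traceless Pauli operator on the first qubit. By the two facts, the right side has mean $\Omega(\|\Delta\|_F/\sqrt d)$. Hence $\mathbb E\Xi^2\lesssim(\mathbb E\Xi)^2$, and the Paley–Zygmund inequality gives (i).

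For (ii), the variable $\|\operatorname{diag}(U\Delta U^\dagger)\|_1$ has mean $\Omega(\|\Delta\|_F)$ [AE07] and second moment at most $\|\Delta\|_F^2$. Apply Paley–Zygmund again, together with $\|\Delta\|_F\ge\|\Delta\|_1/\sqrt d$.

To obtain a finite list, take a $(c/d)$-net of the traceless Hermitian matrices of trace norm one. It has size $\exp(O(d^2\log d))$. By Hoeffding's inequality and a union bound, some list of $O(d^2\log d)$ unitaries preserves both probabilities up to a factor of two at every point of the net. Both compression maps contract the trace norm, so the guarantees extend to all $\Delta$ after halving $c_1$. This proves Lemma 5.
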